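# How Well Can an Autoregression Match Long Memory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Tong (2011) proposed fitting a wrong model by matching its autocovariances over many lags. Their first illustration fits an AR($p$) model to fractionally integrated noise. We determine how much any method of fitting can achieve in that example, measuring the error by the largest discrepancy in autocovariance over lags $0,\dots,m$. Throughout, the memory parameter satisfies $0<|d|<1/2$, and $m$ is at least a sufficiently large multiple of $p$.

If $m$ is at most a fixed power of $p$, the smallest possible error has exact order $p^{-\max(1-2d,\,1/2)}$. Over all lags it has exact order $p^{2d-1}$. Hence, for $0<d\le1/4$, no method improves on the Yule–Walker fit by more than a constant factor. For $1/4<d<1/2$ a polynomial improvement is possible, but it disappears when $\log m$ reaches $p^{4d-1}$, up to logarithmic factors. It also has a cost: in this range of $d$, every fit with error $O(p^{-1/2})$ has exponentially small innovation variance and exponentially large Itakura–Saito distortion. The lower bounds need only a spectral density comparable to $|\omega|^{-2d}$. Complete proofs are given in the Appendix.

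## 1. Introduction

Autoregressions are routinely fitted to series that are not autoregressive. When the fitted model fails to reproduce a feature of the series, the fault may lie with the model or with the method of fitting. Comparing two methods cannot settle which it is, because a third method might do better than both. What is needed is a bound valid for every value of the parameters. This paper gives such bounds for long memory.

### 1.1 An Example and Earlier Work

Xia and Tong (2011) argued that the method is often at fault. They replaced one-step-ahead fitting by *catch-all* criteria, which involve many horizons or many lags. Their Example 5.1 concerns fractionally integrated noise, whose spectral density function (SDF) is

$$
f_y(\omega)=\frac1{2\pi}\,|2\sin(\omega/2)|^{-2d}. \tag{1.1}
$$

In their simulations, catch-all autoregressions match the autocovariance function (ACF) of this process better than conventional ones. They do not determine how large the improvement can be.

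Autoregressive approximation of (1.1) has been studied as a prediction problem. Ray (1993) examined the forecasts of high-order autoregressions, and Godet (2007) showed that the excess one-step risk has order $1/p$ for $0<d<1/2$. Song (2026) proved a root-exponential lower bound on the risk of predictors with finitely many exponential states. These results concern prediction risk and do not bound the error in the ACF.

Direct matching of correlations has been studied numerically. Rue and Tjelmeland (2002) compared it with Kullback–Leibler fitting for Markov random fields. Sørbye, Myrvoll-Nilsen and Rue (2019) matched fractional Gaussian noise closely by a sum of a few AR(1) processes, which is an ARMA model. We know of no earlier lower bound on the ACF error that covers all AR($p$) models for (1.1).

The closest mathematical results come from Turán's power sum problem. That problem asks, in effect, how well $p$ sinusoids can imitate white noise over $m$ lags. Erdős and Rényi (1957) obtained the error $O\{(\log m/p)^{1/2}\}$ by random choice. For $m=p^\tau$ with fixed $\tau>1$, the exact order is $p^{-1/2}$. The lower bound is in Montgomery (1994), and Andersson (2008) derived the upper bound from an estimate of Katz (1989). We use both constructions. The lower bound does not carry over to autoregressions, which can match white noise exactly.

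### 1.2 The Objectives

We ask three questions. What is the smallest matching error attainable by an AR($p$) model? When is it of smaller order than the error of the conventional fit? What must a model give up to obtain that improvement?

Our comparisons are with the true ACF. The lower bounds therefore apply to every stationary fitted model, whatever the estimator, its weights or the sample size. The upper bounds describe what is attainable when the ACF is known.

Section 2 presents the lower bounds. Section 3 shows how sharp they are for (1.1), and Section 4 describes the cost of an improved match.

## 2. Limits of ACF Matching

### 2.1 The Criterion

Let $\{y_t\}$ be the observable stationary series. The postulated model is

$$
x_t=\theta_1x_{t-1}+\cdots+\theta_px_{t-p}+e_t ,
$$

where $\{e_t\}$ is white noise with variance $\sigma^2>0$, and $\theta(z)=1-\sum_j\theta_jz^j$ has no zero in $|z|\le1$. Both $\theta$ and $\sigma^2$ are free. For $m\le\infty$, put

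$$
\Delta_m(x)=\sup_{0\le k\le m}|\gamma_x(k)-\gamma_y(k)|,\qquad
E_{p,m}=\inf_{x\in \mathrm{AR}(p)}\Delta_m(x).
$$

The distance $D_C$ of Xia and Tong (2011, Section 2.2) is a supremum of weighted sums of squares over all probability weights on the lags. It therefore equals $\Delta_\infty^2$, and restricting the weights to lags at most $m$ gives $\Delta_m^2$. Since $\sigma^2$ is free, using autocorrelations would change only the constants in our bounds on $E_{p,m}$.

The conventional fit is the Yule–Walker model $x^{\rm YW}$, which minimizes the one-step prediction error. It reproduces $\gamma_y(0),\dots,\gamma_y(p)$, so $E_{p,m}=0$ for $m\le p$. We consider $m\ge C_0p$ for a sufficiently large constant $C_0$.

### 2.2 Two Lower Bounds

Suppose that $f_y(\omega)$ lies between two positive multiples of $|\omega|^{-2d}$ on $[-\pi,\pi]$, where $0<|d|<1/2$. This covers stationary invertible ARFIMA processes with $d\ne0$. For $d>0$ it also covers such processes observed with independent white measurement error.

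Theorem A in the Appendix shows that, for $p\ge2$ and $m\ge C_0p$,

$$
E_{p,m}\ge c\min\{p^{2d-1},\,p^{-1/2}\}. \tag{2.1}
$$

If $d>1/4$, it also gives

$$
E_{p,m}\ge c\min\Big\{p^{2d-1},\ \frac1{(\log p)^4}\Big(\frac{\log m}{p}\Big)^{1/2}\Big\}. \tag{2.2}
$$

In particular, for every $0<|d|<1/2$, all AR($p$) models have $D_C\ge c^2p^{4d-2}$.

The idea is as follows. The reciprocal $P=1/f_x$ of the fitted SDF is a trigonometric polynomial of degree at most $p$. A good match requires $P$ to imitate the singularity of $|\omega|^{2d}$ at distances much smaller than $1/p$. A polynomial can do this only by being very large elsewhere, so that $f_x$ has deep valleys. Valleys that remove spectral mass are detected within $O(p)$ lags, which gives (2.1).

The missing mass can, however, be restored by narrow peaks. These behave like undamped cycles, and they are detected only at remote lags, where many of them come into phase. Quantifying this gives (2.2).

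## 3. Fractionally Integrated Noise

For the process (1.1), Theorems A and B give the following orders of $\Delta_m$ as $p\to\infty$. The numbers $d$, $\tau>1$ and $\kappa$ are fixed.

| Memory | Number of lags | Best AR($p$) | Yule–Walker |
|---|---|---|---|
| $-1/2<d<0$ | $C_0p\le m\le\infty$ | $p^{2d-1}$ | at least $p^{-1}$ |
| $0<d\le1/4$ | $C_0p\le m\le\infty$ | $p^{2d-1}$ | $p^{2d-1}$ |
| $1/4<d<1/2$ | $C_0p\le m\le p^\tau$ | $p^{-1/2}$ | $p^{2d-1}$ |
| $1/4<d<1/2$ | $m=\lfloor\exp(p^\kappa)\rfloor$, $0<\kappa\le4d-1$ | $p^{-(1-\kappa)/2+o(1)}$ | $p^{2d-1}$ |
| $1/4<d<1/2$ | $\log m\ge p^{4d-1}(\log p)^8$, or $m=\infty$ | $p^{2d-1}$ | $p^{2d-1}$ |

For moderate long memory, $0<d\le1/4$, the order of the error is a property of the model. Changing the method of fitting can improve only the constant. Under the all-lag criterion $D_C$, the same is true for every $0<d<1/2$.

For strong long memory and polynomially many lags, the method does matter. At $d=0.45$, for example, the Yule–Walker error has order $p^{-0.1}$, whereas the best error has order $p^{-0.5}$. The models that we construct to attain this rate are close to sums of sinusoids.

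The method also matters under antipersistence. For $d<0$, the best fit improves on Yule–Walker by a factor of order at least $p^{2|d|}$, even over all lags.

## 4. The Cost of a Better Match

Xia and Tong (2011) also consider the Itakura–Saito distortion

$$
D_F(x)=\int_{-\pi}^{\pi}\Big\{\frac{f_y}{f_x}-\log\frac{f_y}{f_x}-1\Big\}\,d\omega .
$$

One might hope to obtain the improvement for $d>1/4$ while keeping $D_F$ small. This is impossible.

Assume the condition of Section 2.2, with $1/4<d<1/2$ and $m\ge C_0p$. Suppose that an AR($p$) model improves on the rate $p^{2d-1}$ by a sufficiently large factor $R$, so that $\Delta_m(x)\le p^{2d-1}/R$. Theorem C shows that

$$
\min_\omega f_x(\omega)\le Cp^{2d}\exp\{-cR^{2/(4d-1)}\},\qquad
D_F(x)\ge cp^{-2}\exp\{cR^{2/(4d-1)}\}-2\pi . \tag{4.1}
$$

Any polynomial improvement therefore makes $D_F$ grow faster than every power of $p$.

If the error is $O(p^{-1/2})$, the theorem gives $D_F(x)\ge e^{c'p}$ and $\sigma^2\le e^{-c'p}$ for large $p$. The observable series has a fixed positive innovation variance. Yet every autoregression that matches its ACF at the optimal rate over polynomially many lags is almost deterministic.

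## 5. Concluding Remarks and Further Problems

For fractionally integrated noise with $d>0$, optimal ACF matching has two possible outcomes. It either improves on the conventional fit by a bounded factor or operates in the regime $d>1/4$, where polynomial gains severely distort the spectrum. This is a reason to inspect the fitted SDF and innovation variance whenever a high-order autoregression is chosen by its ACF.

Several questions remain open. We have not found the optimal constants, which may be important at small orders, and we have not treated $p<m<C_0p$. For $d>1/4$ and superpolynomial $m$ below the range in the last row of the table, our bounds differ by a factor of order at most $(\log p)^4$. Finally, we do not claim that the multi-step prediction or extended Yule–Walker estimators of Xia and Tong attain the upper bounds. The effect of estimating $\gamma_y$ also needs separate study.

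## Appendix: Theorems and Proofs

We use the following conditions, of which the second implies the first.

**(C1)** For some $0<|d|<1/2$ and $a\ge1$, the series $\{y_t\}$ has an SDF satisfying $a^{-1}|\omega|^{-2d}\le f_y(\omega)\le a|\omega|^{-2d}$ for $0<|\omega|\le\pi$.

**(C2)** The SDF is (1.1), with $0<|d|<1/2$.

Put $\alpha=1-2d$. Unless stated otherwise, constants depend only on $d$ and $a$. This includes the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$.

**Theorem A.** *Assume* (C1). *There are $c,C_0>0$ such that, for all $p\ge2$ and $C_0p\le m\le\infty$:*

1. *inequality (2.1) holds;*
2. *if $d>1/4$, inequality (2.2) holds.*

We prove this after five lemmas.

### A.1 Notation and Three Lemmas

Frequencies lie on the circle $\mathbb R/2\pi\mathbb Z$, where $|\omega|$ denotes the distance to $0$. We write $\iota$ for the imaginary unit, $\|\cdot\|$ for the supremum norm on the circle, and $\hat\xi(k)=\int e^{\iota k\omega}d\xi$ for a measure or density $\xi$.

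Fix an AR($p$) model, and put

$$
\varepsilon=\Delta_m(x),\qquad d\mu=f_y\,d\omega,\qquad d\nu=f_x\,d\omega,\qquad P=\frac1{f_x}=\frac{2\pi}{\sigma^2}|\theta(e^{\iota\omega})|^2 .
$$

Then $|\hat\nu(k)-\hat\mu(k)|\le\varepsilon$ for $|k|\le m$. The function $P$ is a positive even trigonometric polynomial of degree at most $p$. Let $Z(t)$ count, with multiplicity, the zeros of its entire extension in the disc $|z|\le t$.

For a trigonometric polynomial $G$ of degree at most $n$, we use Bernstein's inequalities $\|G'\|\le n\|G\|$ and $|G(z)|\le e^{n|\operatorname{Im}z|}\|G\|$.

The normalized Fejér kernel

$$
\phi_n(\omega)=\Big\{\frac{\sin(n\omega/2)}{n\sin(\omega/2)}\Big\}^2
$$

has degree $n-1$. Its coefficients lie in $[0,1/n]$ and sum to one. It satisfies $\phi_n\le\min\{1,\pi^2/(n|\omega|)^2\}$ everywhere, and $\phi_n\ge4/\pi^2$ on $|\omega|\le\pi/n$.

By (C1), an arc with centre $u$ and radius $t\le\pi$ has $\mu$-mass of order $t(t+|u|)^{-2d}$. Consequently,

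$$
\int\phi_n(\omega-u)\,d\mu\asymp\int\phi_n(\omega-u)^2\,d\mu\asymp n^{-1}(n^{-1}+|u|)^{-2d}. \tag{A.1}
$$

For the lower bounds, restrict to $|\omega-u|\le1/n$. For the upper bounds, sum over arcs of radius $2^l/n$ and use $\sum_l4^{-l}2^{l(1+2|d|)}<\infty$.

If $n\le m$ and $\varepsilon\le n^{-\alpha}$, then $\nu[-\pi/n,\pi/n]\lesssim\int\phi_n\,d\nu\lesssim n^{-\alpha}$. Under these two conditions, therefore,

$$
\max_{|\omega|\le\pi/n}P(\omega)\gtrsim n^{-2d}. \tag{A.2}
$$

The first lemma shows that few arcs can lack spectral mass.

**Lemma 1.** *There are constants $c_1,C_1>0$ with the following property. Let $M\ge2$ be an integer with $m\ge C_1M$. Divide the circle into $M$ equal arcs $J_j$ with centres $u_j=2\pi j/M$, $-M/2<j\le M/2$. Put $w_j=M^{-\alpha}(1+|j|)^{-2d}$, and call $J_j$* light *if $\nu(J_j)<c_1w_j$. Then*

$$
\sum_{J_j\ \mathrm{light}}w_j^2\lesssim\varepsilon^2 .
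$$

*Proof.* Let $n=bM$ for a positive integer $b$, and set

$$
\psi(\omega)=\phi_n(\omega)^2\Big\{1-\frac{\sin^2(\omega/2)}{\sin^2(\pi/(2M))}\Big\}.
$$

This function is at most the indicator of $J_0$. Since $\phi_n(\omega)\sin^2(\omega/2)=n^{-2}\sin^2(n\omega/2)$ and $\sin(\pi/(2M))\ge1/M$, we have $\psi\ge\phi_n^2-b^{-2}\phi_n$. By (A.1), we can fix $b$ and then $c_1$ so that $\int\psi(\omega-u_j)\,d\mu\ge2c_1w_j$ for all $M$ and $j$. Take $C_1=2b$.

The same identity writes $\psi$ as $\phi_n$ times a polynomial whose coefficients have absolute sum at most $2$. Thus $\psi$ has degree less than $2n$ and coefficients bounded by $2/n$. The polynomial

$$
g(u)=\int\psi(\omega-u)\,d(\nu-\mu)
$$

therefore has coefficients bounded by $2\varepsilon/n$. At most $4b$ of its frequencies lie in each residue class modulo $M$. The discrete Parseval identity gives $\sum_j|g(u_j)|^2\le64\varepsilon^2$. For a light arc, $|g(u_j)|\ge c_1w_j$, and the result follows. ∎

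From now on, let $N=100p$ and $h=2\pi/N$. The *cells* are the arcs $I_j=[(j-\frac12)h,(j+\frac12)h]$. For $1\le j\le N/2$, the cell $I_j$ has *scale* $i$ if $2^i\le j<2^{i+1}$. Sums and products over $i$ are restricted to $2^i\le N/2$.

Given thresholds $K_i\ge1$, call a cell of scale $i$ *high* if $P>N^{-2d}e^{K_i}$ throughout that cell. Put

$$
\beta_i=2^{-i}\,\#\{\text{high cells of scale }i\}.
$$

With $c_2=1/200$, consider the condition

$$
2^r\le c_2N,\qquad \sum_{i\ge r}(\beta_i+2^{-i}K_i)\le c_2 . \tag{A.3}
$$

Under this condition the large values of $P$ can be removed by a multiplier of small degree. The construction is elementary, and is in the spirit of the multiplier theory of Beurling and Malliavin (1962).

**Lemma 2.** *Assume (A.3), and put $s=2^r$. There is a real trigonometric polynomial $S$ with $\|S\|\le1$ and $|S|\ge e^{-Cs}$ on $I_0$, such that $G=PS$ has degree at most $N/25$ and $\|G\|\le2N^{-2d}$. The constant $C$ is absolute.*

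*Proof.* Let $S=S_1S_2S_3$, where

$$
S_1=\prod_j\frac{\cos k_j\omega-\cos(k_jjh)}{1-\cos(k_jjh)},\qquad
S_2=\prod_{i\ge r}\phi_{n_i}^{\lceil K_i\rceil},\qquad
S_3=\prod_{1\le j<s}\frac{\cos k\omega-\cos(kjh)}2 .
$$

The first product runs over the high cells $I_j$ of scale at least $r$, and

$$
k_j=\lceil N/(4j)\rceil,\qquad n_i=\lceil2N/2^i\rceil,\qquad k=\lfloor N/(100s)\rfloor .
$$

Since $k_jjh\in[\pi/2,3\pi/2]$, we have $\cos(k_jjh)\le0$. Every factor in the three products is therefore bounded by one in modulus. The degrees of $S_1$, $S_2$ and $S_3$ are at most $N\sum_{i\ge r}\beta_i$, $4N\sum_{i\ge r}2^{-i}K_i$ and $N/100$, respectively. Hence $\deg(S_1S_2)\le N/50$ and $\deg G\le N/25$.

We claim that every cell other than $I_0$ contains a point at which $|G|\le N^{-2d}$. By evenness it suffices to consider $1\le j\le N/2$. If $j<s$, or if $I_j$ is high, then $G(jh)=0$. Otherwise $I_j$ has some scale $i\ge r$ and contains a point at which $P\le N^{-2d}e^{K_i}$. At that point $|\omega|\ge2^{i-1}h$, so $\phi_{n_i}\le1/4$ and $S_2\le e^{-K_i}$. This proves the claim.

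Every frequency is within $3h/2$ of one of these points. Bernstein's inequality gives

$$
\|G\|\le N^{-2d}+\frac{3\pi}{25}\|G\|,
$$

and so $\|G\|\le2N^{-2d}$.

Finally, $S_1S_2$ equals one at the origin, so Bernstein's inequality gives $S_1S_2\ge1/2$ on $I_0$. On that cell, the $j$th factor of $S_3$ has modulus

$$
\Big|\sin\frac{k(jh-\omega)}2\,\sin\frac{k(jh+\omega)}2\Big|\ge\Big(\frac j{200s}\Big)^2 .
$$

Since $s!\ge(s/e)^s$, it follows that $|S_3|\ge(200e)^{-2s}$ on $I_0$. ∎

**Lemma 3.** *Assume (A.3), and put $s=2^r$.*

*(a) If $m\ge N$ and $\varepsilon\le N^{-\alpha}$, then $Z(t)\le At/h$ for all $t\ge sh$. The constant $A$ depends only on $d$ and $a$.*

*(b) There are $c(s),C(s)>0$, depending only on $s,d,a$, such that $m\ge C(s)N$ implies $\varepsilon\ge c(s)N^{-\alpha}$.*

*Proof.* Let $S$ and $G$ be as in Lemma 2.

(a) By (A.2), some $\omega_0\in I_0$ satisfies $|G(\omega_0)|\gtrsim e^{-Cs}N^{-2d}$. Also $|G(z)|\le2N^{-2d}e^{N|\operatorname{Im}z|}$. The zeros counted by $Z(t)$ are zeros of $G$ within distance $2t$ of $\omega_0$. Jensen's formula on the disc with centre $\omega_0$ and radius $4t$ gives $Z(t)\lesssim s+Nt\lesssim t/h$.

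(b) Let $n=bN$ and $M=b^2N$, where $b$ is a positive integer. Suppose that $m\ge C_1M$ and $\varepsilon\le cM^{-\alpha}$. Here $c\le1$ is small enough that, by Lemma 1, the central arc of the division into $M$ arcs is not light. We obtain a contradiction when $b$ is large in terms of $s,d,a$.

If $d<0$, then on $I_0$ we have

$$
P\le2e^{Cs}N^{-2d}=2e^{Cs}b^{2d}n^{-2d}.
$$

This contradicts (A.2) for large $b$.

If $d>0$, then, because the central arc is not light, there is an $\omega_1$ with $|\omega_1|\le\pi/M$ and $|G(\omega_1)|\le P(\omega_1)\lesssim M^{-2d}$. Since $\|G'\|\le N^{1-2d}$, for $|\omega|\le\pi/n$ we obtain

$$
P(\omega)\le e^{Cs}|G(\omega)|\lesssim e^{Cs}\Big(M^{-2d}+\frac{N^{1-2d}}n\Big)=e^{Cs}(b^{-2d}+b^{-\alpha})\,n^{-2d}.
$$

This again contradicts (A.2) for large $b$. ∎

The function $P$ has at most $2p$ zeros in each half-open vertical strip of width $2\pi$, so $Z(t)\le2p(t/\pi+1)$. We enlarge $A$, once and for all, so that for every model

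$$
Z(t)\le At/h\qquad\text{whenever }t\ge c_2Nh. \tag{A.4}
$$

### A.2 Two Lemmas for Remote Lags

The next lemma limits the mass carried by narrow peaks. It is a local version of the moment argument used for power sums and signal correlations; compare Welch (1974) and Montgomery (1994).

**Lemma 4.** *Let $m\ge8$, and let $W>0$ satisfy $8/m\le W\le\pi$. Put $\mathcal A_W=\{\omega:W/2\le|\omega|\le3W\}$. Let $Y$ be a union of at most $q$ arcs of length at most $\rho$, where $\rho>0$ and $\rho\ge4/m$. Then, uniformly over integers $k\ge1$,*

$$
\nu(Y\cap\mathcal A_W)\lesssim(1+q/k)^{1/2}\big\{\varepsilon+W^\alpha(\rho/W)^{1/(2k)}\big\}.
$$

*Proof.* Put $n=\lceil1/(2W)\rceil$ and $\chi(\omega)=\phi_n(\omega)\sin^2(n\omega/2)$. This polynomial has degree less than $2n$, and its coefficients have absolute sum at most one. Moreover, $\chi\gtrsim1$ on $\mathcal A_W$, and

$$
0\le\chi\lesssim\min\{(|\omega|/W)^2,(W/|\omega|)^2\}.
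$$

Let $g_l=\widehat{\chi f_y}(l)$ and $\xi=\chi\nu$. Condition (C1) and Parseval's identity give

$$
|g_l|\lesssim W^\alpha,\qquad \sum_l|g_l|^2\lesssim W^{2\alpha-1}. \tag{A.5}
$$

Put $M=\lceil1/(k\rho)\rceil$. The assumptions give $M+2n-2\le m$, so $|\hat\xi(l)|\le\varepsilon+|g_l|$ for $|l|<M$. Consider

$$
Q=\int\phi_M(u_1+\dots+u_k-v_1-\dots-v_k)\,d\xi^{\otimes2k}
=\sum_{|l|<M}\frac{1-|l|/M}{M}\,|\hat\xi(l)|^{2k}.
$$

Minkowski's inequality, (A.5) and $k^{1/(2k)}\le2$ yield

$$
Q^{1/(2k)}\le\varepsilon+\Big(M^{-1}\sum_l|g_l|^{2k}\Big)^{1/(2k)}\lesssim\varepsilon+W^\alpha(\rho/W)^{1/(2k)}.
$$

For a lower bound, split $Y$ into at most $q$ disjoint pieces, each contained in one of the arcs. Classify the points of $Y^k$ by the number of coordinates in each piece. The number of classes is at most

$$
\binom{q+k-1}{k}\le\{e(1+q/k)\}^k .
$$

If $u$ and $v$ belong to the same class, then $|\sum u_l-\sum v_l|\le k\rho$. The integrand is then at least $4/\pi^2$, because either $M=1$ or $Mk\rho\le2$. The Cauchy–Schwarz inequality over the classes gives

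$$
Q\ge\frac4{\pi^2}\,\frac{\xi(Y)^{2k}}{\{e(1+q/k)\}^{k}}.
$$

Combine the two bounds with $\nu(Y\cap\mathcal A_W)\lesssim\xi(Y)$. ∎

Near a high cell, the spectral mass must be either missing or concentrated close to zeros of $P$. Lemmas 1 and 4 control these two possibilities.

**Lemma 5.** *Let $d>1/4$, $N\ge C_1$ and $m\ge N^2$. Define*

$$
K_i=\min\{\tfrac12\log m,\ 2^i/i^2\},\qquad X_i=\varepsilon\,(2^ih)^{-\alpha}(2^i/K_i)^{1/2}.
$$

*There is a constant $i_0$ with the following property. If $i\ge i_0$ is a scale with $K_i\ge i^7$, and $Z(t)\le At/h$ for all $t\ge6\cdot2^ih$, then*

$$
\beta_i\lesssim i^{-2}+i^2X_i+i^7X_i^2 . \tag{A.6}
$$

*Proof.* Write $s=2^i$, $W=sh$, $K=K_i$ and $X=X_i$.

*Step 1: reduction to a bound on mass.* Apply Lemma 1 with $M=\lceil Ni^7/K\rceil\le N$, and call its arcs *blocks*. Their length $\ell$ satisfies

$$
\ell\asymp hK/i^7,\qquad h\le\ell\le W/i^9 .
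$$

Mark each block that contains the centre of a high cell of scale $i$. A marked block lies in $\mathcal A_W$, and we regard it as a real interval within $[W/2,3W]$. Its weight $w_j$ has order $\ell W^{-2d}$. It contains at most $2\ell/h$ cell centres, so it contributes at most $2\ell/W$ to $\beta_i$.

By Lemma 1, the total contribution of the light marked blocks is at most a constant times

$$
\frac\ell W\cdot\frac{\varepsilon^2}{(\ell W^{-2d})^2}\asymp i^7X^2 .
$$

In each remaining marked block $J_j$, retain the points at which $f_x\ge c_1w_j/(2\ell)$. They carry $\nu$-mass at least $c_1w_j/2$. Let $H$ be the set of all retained points. Then

$$
\beta_i\lesssim i^7X^2+W^{-\alpha}\nu(H), \tag{A.7}
$$

and $P\lesssim W^{2d}\lesssim N^{-2d}2^i$ on $H$.

*Step 2: points of $H$ are close to zeros.* Take $\omega\in H$, and let $u$ be the centre of a high cell of scale $i$ in the same block. Then $|u-\omega|\le\ell$ and

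$$
\log\{P(u)/P(\omega)\}\ge K-Ci .
$$

Since $P$ is even and of exponential type, Hadamard's theorem gives $P(z)=P(0)\prod(1-z^2/\zeta^2)$, with one factor for each pair of zeros $\pm\zeta$. For $|\zeta|>6W$,

$$
\Big|\frac{\zeta^2-u^2}{\zeta^2-\omega^2}\Big|\le1+\frac{8W\ell}{|\zeta|^2}.
$$

The contribution of these zeros to $\log\{P(u)/P(\omega)\}$ is therefore at most

$$
8W\ell\int_{6W}^\infty2Z(t)t^{-3}\,dt\lesssim\ell/h\lesssim K/i^7 .
$$

For each of the other zeros, $|u-\zeta|/|\omega-\zeta|\le1+\ell/|\omega-\zeta|$. Since $K\ge i^7$, a sufficiently large $i_0$ gives

$$
\sum_{|\zeta|\le6W}\log\Big(1+\frac\ell{|\omega-\zeta|}\Big)\ge\frac K2 . \tag{A.8}
$$

*Step 3: covering $H$.* We argue as in Cartan's covering lemma. There are at most $6As$ zeros in (A.8). Rank them by increasing distance from $\omega$, and group the ranks into the ranges $[j,2j)$ for $j=1,2,4,\dots$, with $j\le6As$. For large $i_0$ there are at most $2i$ groups, so some group contributes at least $K/(4i)$.

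For that value of $j$, at least $j$ of the zeros lie within distance $\rho_j$ of $\omega$, where

$$
\kappa_j=\frac K{4ij},\qquad \rho_j=\frac\ell{e^{\kappa_j}-1}.
$$

Let $H_j$ be the set of points of $H$ with this last property. The sets $H_j$ cover $H$.

Choose a maximal subset of $H_j$ whose points are more than $2\rho_j$ apart. The discs of radius $\rho_j$ about these points are disjoint, and each contains at least $j$ of the zeros. Hence $H_j$ is covered by at most $q_j=\lfloor6As/j\rfloor$ intervals of length $4\rho_j$. We have

$$
1\le q_j\lesssim si\kappa_j/K,\qquad \rho_j\ge he^{-K}\ge1/m .
$$

*Step 4: the mass of $H_j$.* Apply Lemma 4 with $k=\lceil\kappa_j/(4i)\rceil$. Since $1+q_j/k\lesssim si^2/K$, the term involving $\varepsilon$ is $O(iXW^\alpha)$. For the other term there are two cases.

If $k=1$, then $\rho_j\le\ell/\kappa_j$ gives

$$
q_j\rho_j/W\lesssim i\ell/(Kh)\lesssim i^{-6}.
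$$

The term is therefore $O(i^{-3}W^\alpha)$.

If $k\ge2$, then $k\le\kappa_j/(2i)$ and $4\rho_j/W\le e^{-\kappa_j}$. The term is then $O(i2^{i/2}e^{-i}W^\alpha)$, which is again $O(i^{-3}W^\alpha)$.

Summing over at most $2i$ values of $j$ gives $\nu(H)\lesssim W^\alpha(i^2X+i^{-2})$. Substitution in (A.7) completes the proof. ∎

### A.3 Proof of Theorem A

*Part 1.* Since $E_{p,m}$ is nonincreasing in $p$, it suffices to treat large $p$. The remaining orders follow by enlarging $C_0$ and reducing $c$.

Apply Lemma 1 with $M=N$. A cell $I_j$ that is not light contains a point at which $P\lesssim N^{-2d}(1+|j|)^{2d}$. Thus, with the thresholds $K_i=C_2(i+1)$ for a suitable constant $C_2\ge1$, every high cell is light. Lemma 1 gives

$$
\sum_{I_j\ \mathrm{high}}j^{-4d}\lesssim\varepsilon^2N^{2\alpha}.
$$

It follows that, for every $L\ge1$,

$$
\sum_{2^i<L}\beta_i\le2\sum_{I_j\ \mathrm{high},\ j<2L}\frac1j\lesssim\varepsilon^2N^{2\alpha}L^{\max(4d-1,\,0)}. \tag{A.9}
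$$

Fix $r_0$, independently of $p$, so that $\sum_{i\ge r_0}2^{-i}C_2(i+1)\le c_2/3$.

Suppose that $\varepsilon\le\eta\min\{p^{-\alpha},p^{-1/2}\}$. Taking $L=N$ in (A.9) gives $\sum_i\beta_i\lesssim\eta^2$. For small $\eta$ and large $p$, condition (A.3) therefore holds with $r=r_0$. If $C_0$ is large enough, Lemma 3(b) gives $\varepsilon\ge c(2^{r_0})N^{-\alpha}$. This is a contradiction when $\eta$ is a sufficiently small constant.

*Part 2.* By Part 1, we may assume that $p$ is large and $\log m\ge(\log p)^8$. Then $m\ge N^2$. Moreover, the thresholds of Lemma 5 satisfy $K_i\ge i^7$ at all scales above a fixed constant.

Suppose that

$$
\varepsilon\le\eta\min\{p^{-\alpha},\ (\log p)^{-4}(\log m/p)^{1/2}\},
$$

where $\eta\le1$ is small enough that $\varepsilon\le N^{-\alpha}$. Then

$$
X_i\lesssim\eta\big\{i2^{-\alpha i}+(\log p)^{-4}(2^i/N)^{1/2-\alpha}\big\}.
$$

For $m=\infty$, the first term alone suffices. Because $0<\alpha<1/2$ and $i\lesssim\log p$, we obtain $\sum_{i\ge1}i^4X_i\lesssim\eta$.

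Consequently, if (A.6) holds at every scale $i\ge r$, then

$$
\sum_{i\ge r}(\beta_i+2^{-i}K_i)\le C(r^{-1}+\eta).
$$

Choose a constant $r_1\ge i_0$ such that $C/r_1\le c_2/2$ and $K_i\ge i^7$ for $i\ge r_1$. Require also that $C\eta\le c_2/2$.

Let $\mathcal H_r$ be the assertion that $Z(t)\le At/h$ for all $t\ge2^rh$. By (A.4), it holds whenever $2^r>c_2N$.

Now suppose that $r\ge r_1$, that $2^r\le c_2N$, and that $\mathcal H_{r+1}$ holds. Lemma 5 applies at every scale $i\ge r$, so (A.3) holds for $r$. Lemma 3(a) then gives $\mathcal H_r$, with the same constant $A$.

For large $p$ we have $2^{r_1}\le c_2N$, and downward induction establishes (A.3) for $r=r_1$. Also $m\ge N^2\ge C(2^{r_1})N$. Lemma 3(b) gives $\varepsilon\ge c(2^{r_1})N^{-\alpha}$. Since $r_1$ does not depend on $\eta$, this is a contradiction for sufficiently small $\eta$. ∎

### A.4 Attainment of the Bounds

**Theorem B.** *Assume* (C2). *There is a constant $C_0$ such that the following statements hold for $p\ge2$ and $C_0p\le m\le\infty$.*

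1. *If $d>0$, then $\Delta_m(x^{\rm YW})\asymp p^{-\alpha}$. If $d<0$, then $\Delta_m(x^{\rm YW})\gtrsim p^{-1}$.*
2. *$E_{p,m}\lesssim p^{-\alpha}$.*
3. *If $m<\infty$, then $E_{p,m}\lesssim(\log m/p)^{1/2}$.*
4. *If $m\le p^\tau$ for a fixed $\tau>1$, then $E_{p,m}\le C_\tau p^{-1/2}$, where $C_\tau$ depends only on $d$ and $\tau$.*

*Proof.* We use the following facts about (1.1), from Hosking (1981); see also Brockwell and Davis (1991, Section 13.2).

- The partial autocorrelation at lag $k$ is $d/(k-d)$.
- If $d>0$, the Yule–Walker coefficients of every order are positive.
- If $d>0$, then $\gamma_y(k)$ is positive and decreasing, and has order $k^{-\alpha}$ for $k\ge1$.

*Part 1.* Let $\gamma$ be the ACF of $x^{\rm YW}$. It equals $\gamma_y$ up to lag $p$, and satisfies $\gamma(k)=\sum_j\theta_j\gamma(k-j)$ for $k\ge1$.

Suppose that $d>0$. Apply this recursion to $\gamma(k)$ and to $\gamma(k)-\gamma(k+1)$ for $k\ge p$. By induction, $\gamma$ is nonnegative and nonincreasing. Hence

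$$
\Delta_\infty(x^{\rm YW})\le\gamma_y(p)\lesssim p^{-\alpha}.
$$

For finite $m$, monotonicity also gives $\Delta_\infty(x^{\rm YW})\le\Delta_m(x^{\rm YW})+\gamma_y(m)$. The left side is at least $cp^{-\alpha}$ by Theorem A with $m=\infty$. Taking $C_0$ large enough that $\gamma_y(m)\le cp^{-\alpha}/2$ proves the lower bound.

If $d<0$, the Durbin–Levinson recursion gives

$$
\gamma_y(p+1)-\gamma(p+1)=\frac{d}{p+1-d}\,v_p,
$$

where $v_p\ge1$ is the one-step prediction variance based on $p$ lags.

*Part 2.* For $d>0$, use Part 1. For $d<0$, we smooth the reciprocal of the SDF with a positive kernel. This device is familiar in approximation by reciprocals of polynomials; compare Levin and Saff (1988).

Put $\delta=-2d\in(0,1)$, $g=1/f_y$ and $n=\lfloor p/2\rfloor+1$. The kernel $V=\phi_n^2/\int\phi_n^2$ satisfies $V(u)\lesssim p(1+p|u|)^{-4}$. The convolution $P=g*V$ is a positive even trigonometric polynomial of degree at most $p$. By the Fejér–Riesz theorem, $1/P$ is the SDF of an AR($p$) model. Restricting the convolution to $|u|\le1/n$ shows that

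$$
P(\omega)\gtrsim(|\omega|+1/p)^{-\delta}.
$$

Let $|\omega|\ge1/p$, and write $P(\omega)-g(\omega)=\int\{g(\omega-u)-g(\omega)\}V(u)\,du$.

On $|u|\le|\omega|/2$, the linear Taylor term integrates to zero and $|g''(\omega-u)|\lesssim|\omega|^{-\delta-2}$. Since $\int u^2V\lesssim p^{-2}$, this range contributes $O(p^{-2}|\omega|^{-\delta-2})$.

On the remaining range, $V$ is $O(p^{-3}|\omega|^{-4})$ and has integral $O(p^{-3}|\omega|^{-3})$. Use the first bound where $|\omega-u|\le|\omega|$ and the second elsewhere. This range contributes $O(p^{-3}|\omega|^{-\delta-3})$.

It follows that

$$
|1/P-f_y|=\frac{|P-g|}{Pg}\lesssim p^{-2}|\omega|^{\delta-2}\qquad(|\omega|\ge1/p).
$$

For $|\omega|<1/p$, both densities are $O(p^{-\delta})$. Therefore $\Delta_\infty\le\int|1/P-f_y|\lesssim p^{-1-\delta}=p^{-\alpha}$.

*A reduction for Parts 3 and 4.* Let $\lambda$ be an even finite positive measure supported on at most $p$ points $\omega_l$. We claim that, for finite $m$,

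$$
E_{p,m}\le\max_{0\le k\le m}|\hat\lambda(k)-\gamma_y(k)|. \tag{A.10}
$$

For $t>0$, take the Yule–Walker AR($p$) model of the spectral measure $\lambda+t\,d\omega$. These models have bounded variance as $t\downarrow0$. Every weak limit of their spectral measures has the same Fourier coefficients as $\lambda$ up to order $p$.

Such a limit integrates the nonnegative polynomial $\prod_l\{1-\cos(\omega-\omega_l)\}$ to zero, so it is supported on the points $\omega_l$. Its masses are determined by a Vandermonde system, and it therefore equals $\lambda$. This is the classical uniqueness argument of Carathéodory, and it proves (A.10).

Since $\mu$ is even, symmetrizing a measure does not increase its error. It thus suffices to construct positive measures with at most $p/2$ atoms.

*Part 3.* Following Erdős and Rényi (1957), draw $q=\lfloor p/2\rfloor$ independent frequencies from $\mu/\gamma_y(0)$. Give each the mass $\gamma_y(0)/q$, and symmetrize. Hoeffding's inequality and a union bound over the lags show that the error is $O\{(\log m/p)^{1/2}\}$ with positive probability.

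*Part 4.* We may assume that $p$ is large. We use Lemma 1 of Andersson (2008), which rests on Katz (1989). It states that, for every prime power $q$ and integer $b\ge2$, there are complex numbers $z_1,\dots,z_q$ of modulus one such that

$$
\Big|\sum_{t=1}^qz_t^{\,l}\Big|\le(b-1)\sqrt q\qquad(1\le l\le q^b-2). \tag{A.11}
$$

A smooth dyadic partition of unity gives $f_y=\sum_{j\ge0}f_j$ away from the origin. Here each $f_j$ is nonnegative and smooth on the circle, and for $j\ge1$ it is supported in $2^{-j-1}\le|\omega|\le2^{1-j}$. Moreover, $\int f_j\lesssim2^{-\alpha j}$ and $\int|f_j''|\lesssim2^{(2-\alpha)j}$. Hence

$$
|\hat f_j(n)|\lesssim2^{-\alpha j}(1+2^{-j}|n|)^{-2}. \tag{A.12}
$$

Discard the terms with $j>J=\lceil\alpha^{-1}\log_2p\rceil$. Their total mass is $O(1/p)$.

For $j\le J$, let $q_j$ be the largest power of two not exceeding $p/\{4(j+1)^2\}$. Then $\sum_jq_j\le p/2$, and $q_j\ge p^{1/2}$ for large $p$. With $b=2\lceil\tau\rceil+2$, we have $q_j^b-2\ge2m$.

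Take the points in (A.11) for $q=q_j$. Let $\lambda_j$ be the probability measure that, for each $t$, gives mass $1/(2^jq_j)$ to every solution of $e^{\iota2^j\omega}=z_t$. Its Fourier coefficients vanish outside $2^j\mathbb Z$, and

$$
\hat\lambda_j(2^jl)=q_j^{-1}\sum_tz_t^{\,l}.
$$

For each $t$, at most one solution lies in the support of $f_j$. The measure $\xi_j=2\pi f_j\lambda_j$ therefore has at most $q_j$ atoms. Expanding $f_j$ in its Fourier series gives

$$
\hat\xi_j(k)-\hat f_j(k)=\sum_{l\ne0}\hat\lambda_j(2^jl)\,\hat f_j(k-2^jl).
$$

Let $|k|\le m$. Use (A.11) for $|l|\le2m$, and $|\hat\lambda_j|\le1$ for the other terms. By (A.12),

$$
|\hat\xi_j(k)-\hat f_j(k)|\lesssim2^{-\alpha j}(bq_j^{-1/2}+m^{-1})\lesssim b(j+1)2^{-\alpha j}p^{-1/2}.
$$

These bounds are summable in $j$. Applying (A.10) to the symmetrization of $\sum_{j\le J}\xi_j$ completes the proof. ∎

### A.5 Degeneracy of Improved Fits

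**Theorem C.** *Assume* (C1) *with $1/4<d<1/2$. There are constants $c,C,C_0,R_0>0$ such that the following statements hold for $p\ge2$, $m\ge C_0p$ and every stationary* AR($p$) *model $x$.*

1. *If $R\ge R_0$ and $\Delta_m(x)\le p^{-\alpha}/R$, then (4.1) holds.*
2. *For each $b>0$ there are $c',p_0>0$, depending only on $b,d,a$, such that $\Delta_m(x)\le bp^{-1/2}$ and $p\ge p_0$ imply $D_F(x)\ge e^{c'p}$ and $\sigma^2\le e^{-c'p}$.*

*Proof. Part 1.* By (2.1), $R\lesssim p^{2d-1/2}$. A large $R_0$ therefore forces $p$ to be large.

Use $r_0$ and the thresholds $K_i=C_2(i+1)$ from Part 1 of the proof of Theorem A. Put $L=c_3R^{2/(4d-1)}$. By (A.9), a sufficiently small constant $c_3$ gives $\sum_{2^i<L}\beta_i\le c_2/3$.

At the scales with $2^i\ge L$, replace the threshold by $K=c_2L/6$. This is at least one when $R_0$ is large, and $\sum_{2^i\ge L}2^{-i}K\le c_2/3$.

If $\|P\|\le N^{-2d}e^K$, there are no high cells at these scales, so (A.3) holds with $r=r_0$. Lemma 3(b) then bounds $R$ by a constant, which is impossible for large $R_0$. Thus

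$$
\|P\|>N^{-2d}\exp\{cR^{2/(4d-1)}\}. \tag{A.13}
$$

This is the first inequality in (4.1).

Since $P\ge0$, none of its coefficients exceeds the constant coefficient in modulus. Hence $\int P\ge2\pi\|P\|/(2p+1)$. Also $f_y\gtrsim1$, and $u-\log u\ge u/2$ for $u>0$. Therefore

$$
D_F(x)\ge\tfrac12\int f_yP-2\pi\ge c\,\|P\|/p-2\pi .
$$

Together with (A.13), this gives the second inequality in (4.1).

*Part 2.* Take $R=p^{2d-1/2}/b$. For large $p$, (A.13) gives $\log\|P\|\ge c_4p$, where $c_4>0$ depends on $b$. The bound on $D_F$ follows.

For the innovation variance, write $\theta(z)=\prod_l(1-z_lz)$ with $|z_l|<1$. If $|w|\le1$ and $0<t<1$, then $|1-tw|\ge t|1-w|$. The function $\log\{2\pi|\theta(z)|^2/\sigma^2\}$ is harmonic on the closed unit disc. Poisson's formula therefore gives

$$
\log P(\omega)\le2p\log\frac1t+\log\frac{2\pi|\theta(te^{\iota\omega})|^2}{\sigma^2}
\le2p\log\frac1t+\frac1{\pi(1-t)}\int\log^+P .
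$$

Fix $t$ so that $2\log(1/t)\le c_4/2$, and maximize over $\omega$. This shows that $\int\log^+P\ge c_5p$ for some $c_5>0$ depending on $b$.

On the other hand, $\int\log^+(1/P)\le\int1/P=\gamma_x(0)\le\gamma_y(0)+b$. By the mean value property,

$$
\log\frac{2\pi}{\sigma^2}=\frac1{2\pi}\int\log P\ge\frac{c_5p-\gamma_y(0)-b}{2\pi}.
$$

Hence $\sigma^2\le e^{-c'p}$ for large $p$. ∎
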